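\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\sF{\mathsf{F}}
\def\sG{\mathsf{G}}
\def\sD{\mathsf{D}}
\newcommand{\EE}{\mathbb{E}}

\title{Variable-length codes for finite-state channels with feedback: the reliability function beyond the straight line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a memoryless channel with feedback, the best error exponent of variable-length codes is Burnashev's line $C_1(1-R/C)$. We study finite-state channels whose state evolves at random, is unknown to the receiver, and may or may not be seen by the transmitter. We assume only that the feedback capacity is positive when the initial state is arbitrary and unknown. For every such channel, the least expected length of a code equals the value of a two-stage first-passage control problem, up to an additive constant and logarithmic shifts in $\log M$ and $\log(1/P_e)$. This gives a multi-letter formula for the reliability function $E(R)$. The receiver's belief couples the two stages, and the line can fail even for indecomposable channels with positive output probabilities. For binary additive noise that is a stationary modulo-two moving average of biased bits, of order at least one, $E(R)=\min\{C_1(1-R/C),\,C_1/2-R\}$. A positive function $f$ is a pointwise limit of reliability functions of the channels considered exactly when $f(R)+R$ is nonincreasing. Finally, for indecomposable channels with a hidden state, no algorithm approximates $E(R)$ within a constant factor.
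\end{abstract}

\section{Introduction}

Feedback does not change the capacity of a discrete memoryless channel (DMC), but together with a random transmission time it improves the error exponent. Burnashev~\cite{Bu76} proved that the best exponent at average rate $R$ is $C_1(1-R/C)$, where $C$ is the capacity and $C_1$ is the largest divergence between two output laws. Yamamoto and Itoh~\cite{YaIt79} attained this line by sending the message and then confirming the receiver's guess. Berlin et al.~\cite{Be09} showed that the converse splits into the same two parts. Finer asymptotics are given in~\cite{PPV11,YaTa24,Ya26}, and an input cost constraint bends the line into a concave curve~\cite{NaGa08}.

For channels with memory, the feedback capacity has multi-letter formulas in considerable generality~\cite{TaMi09,ShSaPe}. The exponent is less well understood. Como, Y\"uksel and Tatikonda~\cite{CoYuTa09} obtained the line for ergodic Markov channels whose state is seen at both terminals. They proposed as a next problem the cases where only the transmitter sees the state, or nobody does. Anastasopoulos and Wu~\cite{AnWu17a,AnWu17b} considered unifilar channels with a known initial state. They attached a Markov decision process (MDP) to each stage of a scheme and conjectured that the scheme attains the line given by the two average rewards. Heidari, Anastasopoulos and Pradhan~\cite{HeAnPr22} gave an upper bound for hidden states. None of these works determines the reliability function when the state evolves at random and is unknown to the receiver.

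We characterize this function for every finite-state channel whose feedback capacity is positive under an arbitrary unknown initial state, with any causal side information at the transmitter (Theorem~\ref{thm:main}). No ergodicity, connectivity or positivity of the kernel is required. Two stages are always enough, but they cannot be optimized separately. A state to which the receiver assigns exponentially small probability at the end of the first stage can dominate the error probability in the second. The first stage must therefore both carry the message and collect evidence against such states.

This coupling has three consequences, all of which occur for indecomposable, strongly connected channels with positive output probabilities.
\begin{itemize}
\item The line fails for binary moving-average noise. It also fails for one of the two-state channels simulated in~\cite{AnWu17a}, once its initial state is hidden. We find the exact exponent in both cases (Theorem~\ref{thm:example}).
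\item Up to pointwise limits, the only restriction on the shape of $E(R)$ where it is positive is that $E(R)+R$ does not increase (Theorem~\ref{thm:shape}). The function need not be convex or concave.
\item With a hidden state, no algorithm approximates $E(R)$ within a constant factor, even when the feedback capacity is known in closed form (Theorem~\ref{thm:undec}). So the formula of Theorem~\ref{thm:main} cannot in general be replaced by a computable one.
\end{itemize}

Several ingredients come from earlier work. The scheme combines the two stages of~\cite{YaIt79} with the threshold decoder of~\cite{PPV11}, as~\cite{YaTa24} does for DMCs. The state of our second stage generalizes the MDP state of~\cite{AnWu17a,AnWu17b}. The converse cuts a code at a stopping time, as in~\cite{Be09}. Its new step shows that at this time the wrong messages can imitate every history, however unlikely. The channels of Theorem~\ref{thm:example} reduce to compound channels, for which Burnashev's exponent was known to be out of reach in general~\cite{TcTe05}; see also~\cite{MaTa09}. Probabilistic automata were used in~\cite{ElPe18} to prove uncomputability of capacity. We do not address the conjecture of~\cite{AnWu17a} itself, which concerns one particular scheme.

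Section~\ref{sec:model} fixes the model and Section~\ref{sec:scheme} describes the control problem and the code. Section~\ref{sec:analysis} states the main theorem, Section~\ref{sec:examples} evaluates it, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Channel Model and preliminaries}
\label{sec:model}

The alphabets $\cX,\cY,\cZ,\cS$ are finite and the initial state $S_1$ has a given law $\mu$. Given the entire past, the input $X_t=x$ and the state $S_t=s$, the triple $(Y_t,Z_t,S_{t+1})$ has law $Q(y,z,s'|x,s)$. We use $Q$ for its marginals too. The receiver sees $Y_t$. The transmitter sees $Y_t$ and $Z_t$ before choosing $X_{t+1}$. If $Z_t$ is constant, the state is \emph{hidden}. If $Z_t=S_{t+1}$ and $\mu$ is a point mass, the transmitter knows the state. Logarithms are natural, and $h$ is the binary entropy function.

A code consists of an encoder for a uniform message $W\in[M]$, a stopping time $T$ of the receiver, and a decoder. Its error probability is $P_e$. Common randomness is allowed; Appendix~\ref{app:main} shows that it does not affect the exponent. Define
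\[
\ell(r,b)=\inf\{\EE[T]:\ M\ge e^r,\ P_e\le e^{-b}\}.
\]
A pair $(R,E)$ is \emph{achievable} if $\limsup_n \ell(nR',nE')/n\le1$ whenever $0<R'<R$ and $0<E'<E$. The reliability function $E(R)$ is the supremum of the $E\ge0$ for which $(R,E)$ is achievable.

\begin{assumption}\label{as:bit}
There is a two-message code of some fixed length $m_0$ whose error probability is at most $1/10$ for each message and each initial state.
\end{assumption}

\begin{lemma}\label{lem:fallback}
Under Assumption~\ref{as:bit} there is a constant $A$, depending only on $m_0$, with the following property. For all $M\ge1$ and $b\ge0$, some code with $M$ messages and fixed length at most $A(\log M+b+1)$ has error probability at most $e^{-b}$ for each message and each initial state.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:direct}.
\end{IEEEproof}

We call this the \emph{fallback code}. The lemma shows that Assumption~\ref{as:bit} is equivalent to positive feedback capacity under an arbitrary unknown initial state.

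A channel is \emph{indecomposable} if, for some length, every input string of that length has a final state that is reached with positive probability from every initial state. Every indecomposable channel with positive capacity without feedback satisfies Assumption~\ref{as:bit}~\cite[Secs.~4.6 and~5.9]{Ga68}. A channel is \emph{strongly connected} if each state can be reached from each other state under some input string. We call a channel \emph{regular} if it has both properties, satisfies Assumption~\ref{as:bit}, and has $Q(y|x,s)>0$ for all $y,x,s$.

Throughout, ``whp'' means with probability tending to one as $n\to\infty$. We often use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches the level $a$ with probability at most $1/a$.

\section{Transmission scheme}
\label{sec:scheme}

We first describe a control problem that has no messages, and then turn it into a code.

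\subsection{First stage}

At time $t$ the transmitter picks a map $U_t:\cZ^{t-1}\to\cX$ and sends $X_t=U_t(Z^{t-1})$. When the state is hidden, $U_t$ is simply $X_t$. A \emph{policy} $p$ is a sequence of conditional laws $p(u_t|u^{t-1},y^{t-1})$. Equivalently, $U_t$ is a function of $Y^{t-1}$ and of a random \emph{seed} that is independent of the channel.

Let $P(y^t)$ be the output law under $p$, and let $K(y^t\|u^t)$ be the probability of $y^t$ when the maps $u^t$ are used. Then $K(Y^t\|U^t)$ is also the probability of $Y^t$ given the seed. The information density and its first-passage time are
\[
\imath_t=\log\frac{K(Y^t\|U^t)}{P(Y^t)},\qquad \sigma_r=\min\{t:\imath_t\ge r\}.
\]
The transmitter's belief about the state is $\beta_t=P(S_{t+1}=\cdot\,|X^t,Y^t,Z^t)$. We need two conditional laws of this belief:
\[
\nu^0_t=\text{law of $\beta_t$ given $(U^t,Y^t)$},\qquad
\nu^1_t=\text{law of $\beta_t$ given $Y^t$}.
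\]
The first is the receiver's view if its tentative decision is right. The second is its view of a competitor drawn from the posterior. If the transmitter knows the state, both are laws on $\cS$. For a unifilar channel with known $S_1$, the first is a single state and the second is the belief $B_t$ of~\cite{AnWu17a}.

\subsection{Second stage}

Given a law $\nu$ on beliefs, draw $\beta$ from $\nu$, draw the channel state from $\beta$, and tell $\beta$ to the transmitter. A \emph{rule} $\phi$ chooses the subsequent inputs from $\beta$, the subsequent observations and private randomness. When $\nu$ is $\nu^0_t$ or $\nu_t^1$, we may also let the rule use the transmitter's earlier history. This adds no new output laws: given $\beta_t$, that history is independent of the state and can be resampled.

For pairs $(\nu^0,\phi^0)$ and $(\nu^1,\phi^1)$, let $P^0$ and $P^1$ be the resulting output laws. Define
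\[
\Theta_b(\nu^0,\nu^1)=\inf_{\phi^0,\phi^1}\EE_{P^0}\big[\min\{t:P^0(Y^t)\ge e^bP^1(Y^t)\}\big].
\]
The value of the two-stage problem is
\begin{equation}\label{eq:value}
\cT(r,b)=\inf_p\ \EE\big[\sigma_r+\Theta_b(\nu^0_{\sigma_r},\nu^1_{\sigma_r})\big].
\end{equation}

A \emph{plan} for $(r,b)$ consists of a policy $p$, a stopping time $\sigma$ of $(U_t,Y_t)_t$ with $\imath_\sigma\ge r$ whenever $\sigma<\infty$, and a pair of rules for each possible value of $(U^\sigma,Y^\sigma)$. To run the plan, follow $p$ until $\sigma$ and $\phi^0$ afterwards. With $P^0,P^1$ started from $\nu^0_\sigma,\nu^1_\sigma$, put
\[
L_t=\log\frac{P^0(Y_{\sigma+1}^t)}{P^1(Y_{\sigma+1}^t)},\qquad \tau=\min\{t\ge\sigma:L_t\ge b\}.
\]
Thus $\cT(r,b)$ is the infimum of $\EE[\tau]$ over plans with $\sigma=\sigma_r$.

\subsection{The code}

Fix a plan, a number of messages $M$ and a deadline $T_0$. The common randomness gives each message $w$ an independent seed. Both terminals can then compute the maps $U_t(w)$ and the stopping time $\sigma(w)$ along the received outputs.

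The transmitter uses the seed of $W$ until the first time that some $\sigma(w)$ occurs. That message, with ties broken in a fixed way, is the tentative decision, and its history selects the rules. The transmitter continues with $\phi^0$ if the decision is right and with $\phi^1$ otherwise. The receiver accepts as soon as $L_t\ge b$. If nothing has been accepted by time $T_0$, the message is sent again with the fallback code for error probability $e^{-b}$.

\section{Error analysis}
\label{sec:analysis}

\begin{lemma}\label{lem:direct}
Under Assumption~\ref{as:bit}, the code above has $P_e\le(1+Me^{-r})e^{-b}$ and
\[
\EE[T]\le \EE[\min\{\tau,T_0\}]+T_0Me^{-r}+A(\log M+b+1)\big(Me^{-r}+P(\tau>T_0)\big).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:direct}.
\end{IEEEproof}

Our main result is that no code does substantially better.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:bit} there is a constant $c$, depending only on $Q$ and $\mu$, such that for all $r,b\ge1$ and $\gamma=(2|\cS|+4)\log(r+b)$,
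\begin{equation}\label{eq:main}
\ell(r-\gamma,b-1)-c\ \le\ \cT(r,b)\ \le\ \ell(r+\gamma,b+\gamma)+c .
\end{equation}
Consequently, for every $R>0$,
\begin{equation}\label{eq:formula}
E(R)=\sup\Big\{E\ge0:\ \limsup_{n}\tfrac1n\cT(nR',nE')\le1\ \text{ for all } 0<R'<R,\ 0<E'<E\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The difficulty lies in the second inequality of~\eqref{eq:main}. A code only has to separate the true message from the others. The control problem has to separate it from the whole posterior, which includes unlikely beliefs that the other messages might never hold. We sort beliefs into polynomially many cells according to their logarithms. While the true message still has small posterior probability, it is unlikely to hold most of any cell. Every history can then be replaced by a history of another message, at the cost of a constant factor.

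For a DMC with $0<C_1<\infty$, the two terms of~\eqref{eq:value} can be minimized separately. Their values are $r/C+O(1)$ and $b/C_1+O(1)$, which gives Burnashev's line. In general, $\Theta_b/b$ depends on the exponential orders of the small probabilities in $\nu^1_\sigma$, and these depend on the length of the first stage.

Two tools help to evaluate~\eqref{eq:formula}. For a plan, write
\[
\bar P(Y^t)=P(Y^\sigma)\,P^1(Y^t_{\sigma+1}).
\]
This is the probability of the string $Y^t$ for a transmitter that follows $p$ for $\sigma$ steps and then uses $\phi^1$, with $\sigma$ and $\phi^1$ held at their realized values.

\begin{corollary}\label{cor:fixed}
Let Assumption~\ref{as:bit} hold. Suppose that for each $n$ there are a policy, a fixed time $m\le n$ in place of $\sigma$, rules used after time $m$, and a law $P^*$ on $\cY^n$ such that whp
\[
\imath_m\ge nR-o(n),\qquad \log\frac{P^*(Y^n)}{\bar P(Y^n)}\ge nE-o(n).
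\]
Then $(R,E)$ is achievable.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:direct}.
\end{IEEEproof}

For a strictly positive law $q$ on $\cY$, let $q(y^t)=\prod_{i\le t}q(y_i)$ and
\[
D_t(q)=\sum_{i\le t}D\big(Q(\cdot|X_i,S_i)\,\|\,q\big).
\]
A set $\Phi\subseteq\cS$ is a \emph{$(q,\lambda)$-fault} if $\sum_{s'\in\Phi}Q(y,s'|x,s)\ge e^{-\lambda}q(y)$ for all $s\in\Phi$ and all $x,y$. In a fault the channel can ignore its input at a cost of $\lambda$ per step.

\begin{lemma}\label{lem:fault}
Let $Q(y|x,s)>0$ for all $y,x,s$, and fix $q$. For a sequence of plans, with parameters $(r,b)$ depending on $n$ and with $\EE[\tau]=O(n)$, the following hold whp.
\begin{itemize}
\item[(a)] $r\le D_\sigma(q)+o(n)$.
\item[(b)] $r+b+\log\big(\bar P(Y^\tau)/q(Y^\tau)\big)\le D_\tau(q)+o(n)$.
\item[(c)] If one of $S_1,\dots,S_\sigma$ lies in a given $(q,\lambda)$-fault, then $r+b\le\lambda\tau+D_\tau(q)+o(n)$.
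\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:fault}.
\end{IEEEproof}

\section{Evaluation of the reliability function}
\label{sec:examples}

\subsection{Binary channels with short memory}

Let $N_t$, $t\in\mathbb Z$, be independent bits equal to $1$ with probability $\alpha\in(0,1/2)$. Consider the following channels with hidden state.
\begin{itemize}
\item[(i)] $Y_t=S_t\oplus N_t$ and $S_{t+1}=S_t\oplus X_t\oplus Y_t$, where $S_1$ is a fair bit. This is the symmetric channel $C(1-\alpha,\alpha)$ of~\cite{AnWu17a}, except that $S_1$ is not disclosed.
\item[(ii)] $Y_t=X_t\oplus N_t\oplus a_1N_{t-1}\oplus\dots\oplus a_\kappa N_{t-\kappa}$, where $\kappa\ge1$, $a_i\in\{0,1\}$ and $a_\kappa=1$. The state is $(N_{t-1},\dots,N_{t-\kappa})$, so the noise is stationary and finitely dependent.
\end{itemize}

\begin{theorem}\label{thm:example}
Channels (i) and (ii) are regular. With $C=\log2-h(\alpha)$ and $C_1=(1-2\alpha)\log\frac{1-\alpha}{\alpha}$, their reliability function is
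\[
E(R)=\min\Big\{C_1\Big(1-\frac RC\Big),\ \frac{C_1}2-R\Big\},\qquad 0<R<C.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:example}.
\end{IEEEproof}

The line is attained only from the rate $CC_1/(2(C_1-C))$ upwards. At low rates, a single undisclosed bit halves the exponent. Table~\ref{tab} gives the values for $\alpha=0.1$, the case simulated in~\cite{AnWu17a} with known $S_1$. There the two branches meet at $0.336$ bits.

\begin{table}[h]
\centering
\caption{Channel $C(0.9,0.1)$ with hidden initial state, in bits}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$R$ & $0^+$ & 0.1 & 0.2 & 0.3 & 0.4 & 0.5\\ \hline
$C_1(1-R/C)$ & 2.536 & 2.058 & 1.581 & 1.103 & 0.626 & 0.148\\ \hline
$E(R)$ & 1.268 & 1.168 & 1.068 & 0.968 & 0.626 & 0.148\\ \hline
\end{tabular}
\end{table}

\subsection{Possible shapes}

\begin{theorem}\label{thm:shape}
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:bit}, $E(R)+R$ is nonincreasing on $\{R>0:E(R)>0\}$.
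\item[(b)] Let $k\ge2$, $0<R_1<\dots<R_k<C$ and $E_1+R_1\ge\dots\ge E_k+R_k>C$. There is a regular channel with known initial state and feedback capacity $C$ such that $E(R_j)=E_j$ for all $j$. This holds both when the state is hidden and when the transmitter sees it.
\item[(c)] A function $f:(0,C)\to(0,\infty)$ is a pointwise limit of reliability functions of regular channels if and only if $f(R)+R$ is nonincreasing. The same is true for the class of all channels satisfying Assumption~\ref{as:bit}.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:shape}.
\end{IEEEproof}

The channel in (b) has several modes. Faster modes can be entered only through faults that are harder to rule out.

\subsection{Computability}

\begin{theorem}\label{thm:undec}
For every $\Delta>2$ there is a rational $\zeta\in(0,1/20]$ for which the following problem is undecidable. The input is a regular channel with rational kernel, binary output, known initial state, hidden later states and feedback capacity $\log2-h(\zeta)$. It is promised that $E(1/10)\le2$ or $E(1/10)\ge\Delta$. The task is to decide which.
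\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:undec}.
\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}

Under Assumption~\ref{as:bit}, communication followed by confirmation attains the reliability function of every finite-state channel. Burnashev's line arises when the two stages decouple, and indecomposability does not ensure this. We have not proved that $\cT(nR,nE)/n$ converges for every channel, so~\eqref{eq:formula} and the definition of $E(R)$ use an upper limit. We also leave open whether $E(R)$ is computable when the transmitter sees the state.

\appendices

\section{Proofs of Lemmas~\ref{lem:fallback} and~\ref{lem:direct} and Corollary~\ref{cor:fixed}}
\label{app:direct}

\emph{Lemma~\ref{lem:fallback}.} Call one use of the code in Assumption~\ref{as:bit} a \emph{block}. A block carries one bit, and whatever happened before, this bit is received wrongly with probability at most $1/10$. By the Gilbert--Varshamov bound, there are $M$ binary words of length $k$ at mutual distance at least $k/3$ once $k(\log2-h(1/3))\ge\log M$. Send such a word in $k$ blocks. Nearest-neighbour decoding fails only if at least $k/6$ blocks are wrong. By the Azuma--Hoeffding inequality, this has probability at most $e^{-2k/225}$. Take the least $k$ that meets both requirements.

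\emph{Lemma~\ref{lem:direct}.} Fix the true message and the seed of another message $w$. Then $\sigma(w)$ is a stopping time of the outputs. Consider the modified system in which the transmitter follows $p$ until $\sigma(w)$, ignoring all other stopping times, and then uses the rule $\phi^1$ selected by the history of $w$.

Until $\sigma(w)$ the outputs have law $P$, so $K(Y^t\|U^t(w))/P(Y^t)$ is a nonnegative supermartingale. By Ville's inequality, $\sigma(w)<\infty$ with probability at most $e^{-r}$. Given the outputs up to $\sigma(w)$, the transmitter's belief has law $\nu^1_{\sigma(w)}$, so the later outputs have law $P^1$. By Ville's inequality again, the test accepts with conditional probability at most $e^{-b}$.

On the event that $w$ is the tentative decision, the real and modified systems coincide until acceptance or the deadline. Summing over $w$, a wrong tentative decision has probability at most $Me^{-r}$, and a wrong acceptance has probability at most $Me^{-r-b}$. The fallback adds at most $e^{-b}$ to the error probability. If no wrong tentative decision occurs, the code runs the plan until $\min\{\tau,T_0\}$. Otherwise it spends at most $T_0$ steps before the fallback. This gives the bound on $\EE[T]$.

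\emph{Corollary~\ref{cor:fixed}.} Conditioning on $(U^m,Y^m)$ shows that $P^*(Y^n)/\big(P(Y^m)P^0(Y_{m+1}^n)\big)$ has mean at most one. So whp it is at most $n$, and then $L_n\ge nE-o(n)$. Given $R'<R''<R$ and $E'<E$, take $r=nR''$, $b=nE'+1$, $M=\lceil e^{nR'}\rceil$ and $T_0=n$. Let $\sigma=m$ if $\imath_m\ge r$, and $\sigma=\infty$ otherwise. Then $P(\tau>n)\to0$. For large $n$, Lemma~\ref{lem:direct} gives $P_e\le e^{-nE'}$ and $\EE[T]\le n+o(n)$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Put $n=r+b\ge2$. Implied constants depend only on $Q$ and $\mu$. Steps 1--5 prove the second inequality of~\eqref{eq:main}.

\emph{Step 1: completing an unfinished stage.} Suppose that a process $G$, observed at the ends of blocks, satisfies
\begin{equation}\label{eq:drift}
\EE\big[e^{-(G_{j+1}-G_j)/2}\,\big|\,\text{past}\big]\le0.9
\end{equation}
as long as it is finite. Then $P(G_j-G_0<x)\le e^{x/2}\,0.9^j$, so it gains $x\ge0$ in expected time $O(x+1)$.

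Let $\phi^0$ send zeros and $\phi^1$ send ones, one bit per block. Given the past outputs, the two laws of the next block are at total variation distance at least $0.8$. Their Bhattacharyya coefficient is therefore at most $\sqrt{1-0.8^2}=0.6$, and $L$ satisfies~\eqref{eq:drift}. In particular, $\Theta_b=O(b)$ uniformly in its arguments.

Now let a policy send a fresh fair bit in each block. Let $P_i$ be the law of the next block given the outputs so far, the part of the seed used so far, and the new bit $i$. Let $P'$ be its law given only the outputs. By the Cauchy--Schwarz inequality,
\[
\tfrac12\sum\big(\sqrt{P_0}+\sqrt{P_1}\big)\sqrt{P'}\le\tfrac12\sqrt{2+2(0.6)}<0.9 .
\]
So $\imath$ satisfies~\eqref{eq:drift}.

\emph{Step 2: a policy from a code.} Let $\ell'=\ell(r+\gamma,b+\gamma)$, which is $O(n)$ by Lemma~\ref{lem:fallback}. Take a code for these parameters with $\EE[T]\le\ell'+1$. For some value of the common randomness, $\EE[T]+e^{b+\gamma}P_e\le\ell'+2$. Fixing this value gives a deterministic code with
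\[
M\ge e^{r+\gamma},\qquad \EE[T]\le\ell'+2,\qquad P_e=O(n)e^{-b-\gamma}.
\]
Let $p$ follow this code until $T$, with $W$ as its seed, and send fresh fair bits afterwards. Write $\sigma=\sigma_r$ and $\Pi_t(w)=P(W=w|Y^t)$. For $t\le T$ we have $\imath_t=\log(M\Pi_t(W))$.

If $\hat W$ is the decoded message, then $1-\Pi_T(W)\le1\{W\ne\hat W\}+1-\Pi_T(\hat W)$. Hence $\EE[1-\Pi_T(W)]\le2P_e$. By Markov's inequality,
\begin{equation}\label{eq:good}
T\le n^2\quad\text{and}\quad\Pi_T(W)\ge1-e^{-b-\gamma/2}
\end{equation}
hold except with probability $O(1/n)$. They imply $\sigma\le T$.

\emph{Step 3: the true message rarely holds most of a cell.} Put two beliefs in the same \emph{cell} if they have the same vector $(\lfloor\log\beta(s)\rfloor)_{s\in\cS}$, where $-\infty$ is allowed. Beliefs $\beta,\beta'$ in one cell satisfy $\beta\le e\beta'$ entrywise. Every nonzero entry of $\beta_t$ is at least $q_*^{\,t+1}$, where $q_*$ is the least nonzero entry of $Q$ and $\mu$. So for $t\le n^2$ only $N_c=O(n^{2|\cS|})$ cells can occur.

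Let $\cB_t$ be the set of messages $w$ such that $P(W=w\,|\,Y^t,\beta_t\in\Gamma)>1/2$ for some cell $\Gamma$ of positive conditional probability. This set is a function of $Y^t$ and has at most $N_c$ elements. Given $Y^{t-1}$, it therefore lies in a fixed set of at most $|\cY|N_c$ messages. If $\sigma=t\le T$, then $t\ge1$ and $\Pi_{t-1}(W)<e^r/M\le e^{-\gamma}$. Conditioning on $Y^{t-1}$ and summing over $t$ gives
\[
P\big(\sigma\le\min\{T,n^2\},\ W\in\cB_\sigma\big)\le n^2|\cY|N_c\,e^{-\gamma}=O(n^{-2}).
\]
Thus the event $\cH=\{\sigma\le\min\{T,n^2\},\ W\notin\cB_\sigma\}$, which is determined by $(W,Y^\sigma)$, fails with probability $O(1/n)$.

\emph{Step 4: imitation.} Fix values $W=w$, $\sigma=t$ and $Y^t=y$ for which $\cH$ holds. Given $(w,y)$, the law of $(Z^t,S_{t+1})$ depends on $w$ only through $U^t$, so $\beta_t$ has law $\nu^0_t$. Let $\phi^0$ continue the code with message $w$.

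Define $\phi^1$ as follows. A transmitter whose belief $\beta$ lies in the cell $\Gamma$ draws $(w',z')$ from the law of $(W,Z^t)$ given $\{Y^t=y,\ \beta_t\in\Gamma,\ W\ne w\}$. It then continues as the encoder of $w'$ would after observing $(y,z')$. The belief $\beta'$ that belongs to $(w',y,z')$ also lies in $\Gamma$, so $\beta\le e\beta'$. The output law of a fixed continuation is linear in the law of the state. Hence, for every continuation $v$ of $y$ that does not run past $T$,
\begin{align*}
P^1(v)&\le e\sum_\Gamma P(\beta_t\in\Gamma|y)\,P(v\,|\,y,\beta_t\in\Gamma,W\ne w)\\
&\le2e\,P(W\ne w,\,v\,|\,y).
\end{align*}
The last step uses $w\notin\cB_t$. Also, $P^0(v)=P(v|y,W=w)\ge P(W=w,\,v\,|\,y)$. Therefore
\[
e^{L_T}\ge\frac1{2e}\cdot\frac{\Pi_T(w)}{1-\Pi_T(w)} .
\]
Since $e^{\gamma/2}\ge8$, this gives $L_T\ge b$ whenever~\eqref{eq:good} holds. After time $T$, let the two rules send zeros and ones as in Step 1.

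\emph{Step 5: the expected time.} The negative part of a log-likelihood ratio has mean at most one, because $x^-\le e^{-x}$. On $\cH$, Steps 1 and 4 give
\[
\sigma+\Theta_b(\nu^0_\sigma,\nu^1_\sigma)\le\EE\big[T+O(b+L_T^-)\,1\{L_T<b\}\ \big|\ W,Y^\sigma\big].
\]
Off $\cH$, we use $\Theta_b=O(b)$ and $\sigma\le T+(\sigma-T)^+$. By Step 1,
\[
\EE[(\sigma-T)^+]\le\EE\big[O(r+\imath_T^-)\,1\{\sigma>T\}\big]=O(1).
\]
Both $\cH$ and~\eqref{eq:good} fail with probability $O(1/n)$. Adding the contributions gives $\cT(r,b)\le\EE[T]+O(1)\le\ell'+O(1)$.

\emph{Step 6: the first inequality.} If $r\le\gamma$, then $\ell(r-\gamma,b-1)=0$. Otherwise take a plan with $\EE[\tau]\le\cT(r,b)+1=O(n)$. Apply Lemma~\ref{lem:direct} with $M=\lceil e^{r-\gamma}\rceil$ and $T_0=\lceil n^2\rceil$. Then $Me^{-r}\le2n^{-6}$ and $P(\tau>T_0)=O(1/n)$. Hence $P_e\le e^{-(b-1)}$ and $\EE[T]\le\cT(r,b)+O(1)$.

Formula~\eqref{eq:formula} follows from~\eqref{eq:main}, since $\ell$ is nondecreasing in both arguments and $\gamma=o(n)$.

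\section{Proof of Lemma~\ref{lem:fault}}
\label{app:fault}

Let $J_t=\prod_{i\le t}Q(Y_i|X_i,S_i)$. Let $H_t=K(Y^t\|U^t)$ for $t\le\sigma$, and $H_t=H_\sigma P^0(Y_{\sigma+1}^t)$ for $t>\sigma$. As a function of $Y_t$, the ratio $H_t/H_{t-1}$ is a probability law that is fixed before $Y_t$ is drawn. So $H_t/J_t$ is a nonnegative martingale, and whp $H_t\le nJ_t$ for all $t$.

The process $\log(J_t/q(Y^t))-D_t(q)$ is a martingale with bounded increments. Since $\EE[\tau]=O(n)$, Kolmogorov's inequality shows that whp it stays below $n^{2/3}$ until $\tau$. Hence whp
\[
\log\big(H_t/q(Y^t)\big)\le D_t(q)+o(n)\qquad\text{for all }t\le\tau .
\]
Now $H_\tau\ge e^{r+b}\bar P(Y^\tau)$, which proves (b). Also $H_\sigma\ge e^rP(Y^\sigma)$. By Ville's inequality under $p$, whp $q(Y^t)\le nP(Y^t)$ for all $t\le\sigma$. This proves (a).

For (c), let $\Phi$ be the fault and put $g_t(y^{t-1})=P(Y^{t-1}=y^{t-1},\,S_t\in\Phi)$ under $p$. For each $t$, the event that $S_t\in\Phi$ and $g_t(Y^{t-1})<n^{-3}q(Y^{t-1})$ has probability at most $n^{-3}$ under $p$. Whp $\sigma\le n^2$, so whp this event occurs for no $t\le\sigma$. Suppose that $S_t\in\Phi$ with $t\le\sigma$. Keeping in $\bar P$ only the state paths that stay in $\Phi$ from time $t$ onwards, we get
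\[
\bar P(Y^\tau)\ge g_t(Y^{t-1})\,e^{-\lambda\tau}q(Y_t^\tau)\ge n^{-3}e^{-\lambda\tau}q(Y^\tau).
\]
Substituting into (b) proves (c).

\section{Proof of Theorem~\ref{thm:example}}
\label{app:example}

\emph{Reduction.} For channel (i), put $\tilde Y_t=Y_1\oplus\dots\oplus Y_t$ and $\tilde X_t=X_1\oplus\dots\oplus X_{t-1}$. For channel (ii), put $\tilde Y_t=Y_t\oplus\bigoplus_{i=1}^\kappa a_i\tilde Y_{t-i}$ with $\tilde Y_t=0$ for $t\le0$, and define $\tilde X_t$ in the same way. In both cases
\[
\tilde Y_t=\tilde X_t\oplus V_t\oplus N_t ,
\]
where the sequence $V$ is determined by $S_1$.

In (i), $V_t=S_1$. In (ii), $V_t=\bigoplus_{i=1}^\kappa a_iV_{t-i}$, with $V_t=N_t$ for $t\le0$. This recursion is invertible because $a_\kappa=1$. So in both cases the possible sequences $(V_t)_{t\ge1}$ have a common period $d$, and each $V_t$ would be a fair bit if $S_1$ were uniform. The actual law of $S_1$ is at least a constant times the uniform law.

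Both channels have positive output probabilities. Under any inputs, every state can follow every state after one step in (i) and after $\kappa$ steps in (ii). The transmitter can estimate $V$ from the feedback and then cancel it while repeating a bit, so Assumption~\ref{as:bit} holds. Thus both channels are regular.

Put $\rho=\sqrt{\alpha(1-\alpha)}$ and $\Lambda=\frac12\log\frac{1-\alpha}\alpha$. Then
\[
C_1=2(1-2\alpha)\Lambda,\qquad\log\rho=-h(\alpha)-C_1/2,\qquad\cosh\Lambda=1/(2\rho).
\]
For each residue $j$ modulo $d$, let $\Sigma_{j,t}$ be the sum of $(-1)^{\tilde x_i+\tilde y_i}$ over $1\le i\le t$ with $i\equiv j$. Given $V=v$, the probability of the outputs is $\rho^t\exp\big(\Lambda\sum_j(-1)^{v_j}\Sigma_{j,t}\big)$. Averaging over $v$, with Jensen's inequality for the lower bound, gives a constant $c'>0$ such that
\begin{equation}\label{eq:sandwich}
c'\rho^t\le K(y^t\|x^t)\le\rho^t\exp\Big(\Lambda\sum_j|\Sigma_{j,t}|\Big).
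\end{equation}

\emph{Converse.} If $S_1$ is given to both terminals, any code becomes a feedback code for the binary symmetric channel with crossover $\alpha$. Burnashev's theorem~\cite{Bu76} gives $E(R)\le C_1(1-R/C)$.

Next, let $(R,E)$ be achievable, with $0<R'<R$ and $0<E'<E$. By Theorem~\ref{thm:main} there are plans for $(nR',nE')$ with $\EE[\tau]\le n+o(n)$. For uniform $q$ we have $D_\tau(q)=C\tau$. By~\eqref{eq:sandwich}, $\bar P(Y^\tau)/q(Y^\tau)\ge c'(2\rho)^\tau=c'e^{-(C_1/2-C)\tau}$. Lemma~\ref{lem:fault}(b) gives $n(R'+E')\le\tau C_1/2+o(n)$ whp. Hence $R+E\le C_1/2$.

\emph{Achievability.} Use independent fair inputs for $m=\lceil nR/C\rceil$ steps. Then $P(Y^m)=2^{-m}$. Keeping only the true $V$ in $K$ shows that $\imath_m\ge mC-o(n)$ whp.

At time $m$ the transmitter computes, from its own inputs, the estimates $\hat V_j=1\{\Sigma_{j,m}<0\}$. At the later times with residue $j$, rule $\phi^0$ sets $\tilde X_t=\hat V_j$. Rule $\phi^1$ sets $\tilde X_t=1\oplus\hat V_j$ at the first $\lfloor|\Sigma_{j,m}|/(1-2\alpha)\rfloor$ of these times, and alternates between $0$ and $1$ at the remaining ones. In channel (i), $\tilde X_1$ and $\tilde X_{m+1}$ cannot be chosen as prescribed. This changes each sum by $O(1)$ and affects none of the estimates below.

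When the plan is run, whp $\hat V=V$, and then $\tilde Y_t=N_t$ for $t>m+1$. Within each residue class, all partial sums of $(-1)^{N_t}$, with or without alternating signs, are whp within $n^{2/3}$ of their means. Fix an output string with these properties. Along it, $\phi^1$ drives each sum towards zero and then keeps it there. More precisely, for \emph{every} first-stage input string,
\[
|\Sigma_{j,n}|\le\big(|\Sigma_{j,m}|-(1-2\alpha)(n-m)/d\big)^++o(n).
\]
To compute $\bar P$, we average $K$ over fair first-stage inputs with the output string fixed. The sums $\Sigma_{j,m}$ are then independent simple random walks, and $\EE\, e^{\Lambda|\Sigma_{j,m}|}=O\big((2\rho)^{-m/d}\big)$. By~\eqref{eq:sandwich},
\[
\bar P(Y^n)\le e^{o(n)}\rho^n\max\big\{1,\ (2\rho)^{-m}e^{-C_1(n-m)/2}\big\}.
\]
Let $P^*$ make $\tilde Y^m$ uniform and the later $\tilde Y_t$ independent Bernoulli($\alpha$). Whp $\log P^*(Y^n)=-nh(\alpha)-mC+o(n)$, and so
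\[
\log\frac{P^*(Y^n)}{\bar P(Y^n)}\ge\min\{nC_1/2-mC,\ (n-m)C_1\}-o(n).
\]
Corollary~\ref{cor:fixed} completes the proof.

\section{Proof of Theorem~\ref{thm:shape}}
\label{app:shape}

\emph{Part (a).} This is the usual exchange of rate for error detection. Let $0<R'<R''<R$ and $0<E''<E(R)$. Take codes with $M\ge e^{nR''}$, $P_e\le e^{-nE''}$ and $\EE[T]\le n+o(n)$. Map $M'=\lceil e^{nR'}\rceil$ messages into $[M]$ by a uniformly random injection known to both terminals. If the decoded index lies outside the image, use the fallback code with error probability $e^{-n(E''+R'')}$.

A wrongly decoded index lies in the image with probability at most $M'/M$. The fallback adds $O(n)e^{-nE''}$ to the expected length. Hence $E(R')\ge E''+R''-R'$. Let $R''\to R$ and $E''\to E(R)$.

\emph{Part (b): the channel.} Choose $c_0=0$, $c_j\in(R_j,R_{j+1})$ for $1\le j<k$, and $c_k=C$. Put $\lambda_j=E_j+R_j-C$, so that $\lambda_1\ge\dots\ge\lambda_k>0$. Choose an integer $d$ with $\log d>C$ and $\log\frac d{d-1}<c_1$, and let $\cY=\mathbb Z_d^k$.

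The noise has a strictly positive product law $\omega_0$ on $\cY$ whose $j$th factor has entropy $\log d-(c_j-c_{j-1})$. The entropy of the first factor lies in $(0,\log(d-1))$, so one of its entries can be taken arbitrarily small. Let $a^*$ be a shift of the first coordinate that moves this entry onto the largest one, and let $\omega_1$ be $\omega_0$ shifted by $a^*$. Then $C_*=D(\omega_0\|\omega_1)$ can be made arbitrarily large. We require $C_*(1-R_j/c_j)>E_j$ for all $j$.

An input is a pair consisting of a request $i\in[k]$ and data $a\in\mathbb Z_d^k$. The states form a cycle $\sF_1,\sG_1,\dots,\sF_k,\sG_k,\sF_1$, and $S_1=\sF_1$.
\begin{itemize}
\item In $\sF_j$ the output is uniform. Independently, the state stays with probability $e^{-\lambda_j}$ and otherwise moves to $\sG_j$.
\item In $\sG_j$ the output is $(a_1,\dots,a_j,0,\dots,0)$ plus noise. The state stays if the request is $j$ and otherwise moves to the next state of the cycle.
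\end{itemize}
Let $q_j$ be uniform on the first $j$ coordinates and, independently, equal to the noise law on the others. Thus $q_k$ is uniform and $\{\sF_j\}$ is a $(q_k,\lambda_j)$-fault. For every input $x$,
\begin{equation}\label{eq:div}
D\big(Q(\cdot|x,\sG_i)\,\|\,q_j\big)=c_j\quad(i\le j),\qquad D(q_j\|q_k)=C-c_j .
\end{equation}

\emph{Regularity and capacity.} The channel is strongly connected and has positive output probabilities. Repeating the request $k$ brings any state to $\sG_k$ with probability tending to one, and there the channel is a DMC of capacity $C$. This gives Assumption~\ref{as:bit} and shows that the feedback capacity is at least $C$. It is at most $C$ because every output law has divergence at most $C$ from $q_k$.

For indecomposability, take an input string of length $k(2k+1)$. If some request $j$ is repeated $2k$ times in a row, every initial state can be in $\sG_j$ at the end of that run and can follow a common path afterwards. Otherwise each $\sG_j$ is left within $2k$ steps, so every initial state can reach $\sF_1$ and wait there.

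\emph{Converse.} Allow any side information. Let $c_{j-1}<R'<R_j$ and $0<E'<E(R_j)$. By Theorem~\ref{thm:main} there are plans for $(nR',nE')$ with $\EE[\tau]\le n+o(n)$. Let $I$ be the largest index such that $\sF_I$ occurs among $S_1,\dots,S_\sigma$.

If $I<k$, the state has not gone round the cycle, so it has made at most $k$ visits to faults. The first $k$ visits have geometric lengths and whp last $o(n)$ steps in total. Then~\eqref{eq:div} gives $D_\sigma(q_I)\le c_I\sigma+o(n)$. If $I=k$, this bound is immediate. Apply Lemma~\ref{lem:fault}(a) and~(c) to the finitely many $q_i$ and $\sF_i$. Whp,
\[
nR'\le c_I\tau+o(n),\qquad n(R'+E')\le(\lambda_I+C)\tau+o(n).
\]
Taking expectations of the resulting lower bound on $\tau$ gives
\[
\min_i\max\Big\{\frac{R'}{c_i},\ \frac{R'+E'}{\lambda_i+C}\Big\}\le1 .
\]
A minimizing index satisfies $i\ge j$, because $R'>c_{j-1}$. Hence $R'+E'\le\lambda_j+C=R_j+E_j$, and $E(R_j)\le E_j$.

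\emph{Achievability.} We use no side information. Request $j$ at all times. Send uniform data for $m=\lceil nR_j/c_j\rceil$ steps, and then send $0$ under $\phi^0$ and $a^*$ under $\phi^1$. Let $P^*=q_j^{\otimes m}\otimes\omega_0^{\otimes(n-m)}$. When the plan is run, whp $\sG_j$ is reached within $\sqrt n$ steps, and the outputs follow $P^*$ from then on.

There are at most $(n+1)^k$ state paths of length $n$. Consider one that spends $t_0\le n$ steps before reaching $\sG_j$. Its probability is $O(e^{-\lambda_jt_0})$, since $\lambda_i\ge\lambda_j$ for $i\le j$. All but at most $k$ of those steps have uniform output. Therefore
\[
\bar P(Y^n)\le e^{o(n)}\max_{0\le t_0\le n}\ e^{-\lambda_jt_0}\,q_k(Y^{t_0})\prod_{t_0<t\le m}q_j(Y_t)\prod_{\max\{t_0,m\}<t\le n}\omega_1(Y_t).
\]
By the law of large numbers, whp and uniformly in $t_0$, the logarithm of the ratio of $P^*(Y^n)$ to the term with index $t_0$ is within $o(n)$ of
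\[
\begin{cases}
t_0(\lambda_j+C-c_j)+(n-m)C_*,&t_0\le m,\\
t_0(\lambda_j+C)-mc_j+(n-t_0)C_*,&t_0\ge m.
\end{cases}
\]
This function increases on $[0,m]$ and is linear on $[m,n]$. Its minimum is therefore
\[
\min\{(n-m)C_*,\ n(\lambda_j+C)-mc_j\}=nE_j+O(1).
\]
The same bound on paths, stopped at time $m$, gives $P(Y^m)\le e^{o(n)}q_j(Y^m)$ whp. Keeping only the fastest path shows that $K(Y^m\|X^m)$ is at least a constant times $\prod_{t\le m}Q(Y_t|X_t,\sG_j)$. So $\imath_m\ge mc_j-o(n)$ whp, and Corollary~\ref{cor:fixed} gives $E(R_j)\ge E_j$.

\emph{Part (c).} Necessity follows from (a). Conversely, if $f>0$ and $f(R)+R$ is nonincreasing, then $f(R)+R\ge C$. Enumerate a countable dense subset of $(0,C)$ that contains the discontinuities of $f$. For each $k\ge2$, use (b) to interpolate $f+1/k$ at the first $k$ points. The resulting reliability functions converge to $f$ on the dense set. They are monotone, so they also converge at every continuity point of $f$.

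\section{Proof of Theorem~\ref{thm:undec}}
\label{app:undec}

A probabilistic automaton has a finite state set $\cA$, a start state, a set of accepting states, and a rational stochastic matrix for each letter. We use the following result of Madani, Hanks and Condon~\cite[Sec.~3]{MaHaCo03}, which builds on work of Condon and Lipton. For each fixed $\epsilon\in(0,1/2)$, no algorithm distinguishes automata that accept some word with probability above $1-\epsilon$ from those that accept every word with probability at most $\epsilon$. We may delete unreachable states.

Let $A$ be the constant of Lemma~\ref{lem:fallback} for $m_0=8$. Fix a positive $\epsilon\le\min\{1/4,\ 1/(2A(\Delta+1))\}$ and a rational $\zeta\in(0,1/20]$ with $\frac18\log\frac1{4\zeta}>\Delta$.

\emph{The channel.} A state consists of a location in $\cA\cup\{\sD,\sF,\sG\}$ and the previous output bit. Initially these are the start state and $0$. An input consists of a data bit, an echo bit and a command. The command is a letter, \texttt{commit} or \texttt{restart}.

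At $\sG$, the output is the data bit flipped with probability $\zeta$. At $\sF$, it is a fair bit. Elsewhere it is Bernoulli($\zeta$). If the echo differs from the stored output, the next location is $\sF$. Otherwise the location changes as follows, independently of the current output.
\begin{itemize}
\item In $\cA$, a letter acts as in the automaton. The command \texttt{commit} leads to $\sG$ from accepting states and to $\sD$ from the others. The command \texttt{restart} leads to $\sD$.
\item The location $\sD$ stays.
\item The location $\sF$ stays or moves to $\sG$, each with probability $1/2$.
\item The location $\sG$ stays, except that \texttt{restart} leads to the start state.
\end{itemize}

The channel is strongly connected and has positive output probabilities. For any two inputs and any initial state, the first output differs from the second echo with positive probability. So the state $(\sF,0)$ can always be reached in two steps, and the channel is indecomposable.

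For Assumption~\ref{as:bit}, observe one output, echo it wrongly, wait five steps with correct echoes and the command \texttt{commit}, and send the bit. This takes eight steps and fails with probability at most $2^{-5}+\zeta<1/10$. A longer wait reaches $\sG$ with probability close to one, and every output law has divergence at most $\log2-h(\zeta)$ from the uniform law. So the feedback capacity is $\log2-h(\zeta)$, which exceeds $0.49$.

\emph{Some word is accepted with probability above $1-\epsilon$.} Echo correctly until a fallback is needed. Send the word, and use the command \texttt{commit} from then on. Send one of $\lceil e^{n/10}\rceil$ messages in $k=\lfloor n/4\rfloor$ steps, using a code for the binary symmetric channel whose error probability tends to zero. In the next $k$ steps, send ones if the receiver's decision is right and zeros otherwise. The receiver accepts if most of these outputs are ones. Otherwise the fallback code is used with error probability $e^{-n\Delta-1}$.

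After a wrong decision, these $k$ outputs are Bernoulli($\zeta$) at both $\sG$ and $\sD$. So for large $n$,
\[
P_e\le(4\zeta)^{k/2}+e^{-n\Delta-1}\le e^{-n\Delta}.
\]
The fallback is used with probability at most $\epsilon+o(1)$. Hence $\EE[T]\le n/2+\epsilon A(\Delta+1)n+o(n)\le n+o(n)$, and $E(1/10)\ge\Delta$.

\emph{Every word is accepted with probability at most $\epsilon$.} Let $0<R'<1/10$ and $0<E'<E(1/10)$. By Theorem~\ref{thm:main} there are plans for $(nR',nE')$ with $\EE[\tau]\le n+o(n)$.

Until the location first leaves $\cA$, the outputs are independent of the automaton's moves. So are the inputs of the policy and the time of this first exit. The first exit under the policy therefore leads to $\sG$ with probability at most $\epsilon\le1/4$. By Lemma~\ref{lem:fault}(a) with $q$ Bernoulli($\zeta$), whp the location visits $\{\sF,\sG\}$ by time $\sigma$. The only exit from $\sD$ leads to $\sF$. Hence $\sF$ is visited by time $\sigma$ with probability at least $3/4-o(1)$.

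For uniform $q$, the two states with location $\sF$ form a $(q,\log2)$-fault, and $D_\tau(q)\le\tau\log2$. By Lemma~\ref{lem:fault}(c), $nE'\le2\tau\log2+o(n)$ with probability at least $3/4-o(1)$. Taking expectations gives $E'\le\frac83\log2<2$, so $E(1/10)\le2$.

The channel is computable from the automaton, and the theorem follows.

\end{document}
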